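# Exact Convergence Rates of Adaptive Policy-Switching under Probabilistic Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning agent can enforce a temporal logic constraint with a desired probability $\alpha$ by switching between a constraint satisfaction policy and a reward maximization policy. Because the success probability of the first policy is unknown, the agent runs it more often than necessary. In this paper, we determine how fast this overshoot can vanish. We assume that all episodes start from the same state and that the success probability has a known lower bound $\ell\in(\alpha,1)$. We require the unconditional satisfaction probability to be at least $\alpha$ in every episode. For $\alpha>1/2$, we show that the best worst-case overshoot decays exponentially in the episode number, and we give the exact exponent as an explicit integral. For every $\alpha$, we also find the exact exponent for rules that never satisfy the constraint through the first policy in more than $\alpha n+o(n)$ of $n$ episodes. For $\alpha>1/2$, this second exponent is strictly smaller than the first. Both exceed the Chernoff exponent, which limits rules that run a Bernoulli factory on past outcomes.

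## 1 Introduction

Many learning systems must complete a task, such as a timed delivery, with a prescribed probability while they explore. Bounded temporal logic (BTL) is a convenient language for such tasks. Episodes devoted to the task may earn little reward, so the agent should devote no more episodes to it than the constraint requires.

The methods in [1, 2] enforce the constraint by pruning actions. Lin, Yüksel, Yazıcıoğlu and Aksaray [3] instead switch between a fixed policy $\pi_{GO}$ and a reinforcement learning (RL) policy. They select $\pi_{GO}$ with probability $\min(1,Pr_{des}/Pr_{low})$, where $Pr_{low}$ is a Wilson lower confidence bound on its success probability. Their guarantee holds with high confidence, and the width of the interval leaves an overshoot of order $n^{-1/2}$ in episode $n$. Related mixing rules for constrained Markov decision processes (MDPs) have square-root regret [4, 5], and square-root lower bounds appear in [4, 5, 6]. However, these lower bounds evaluate the constraint conditionally on the learning history. They do not cover the unconditional per-episode probability, which is how we read Problem 1 of [3].

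Bernoulli factories [7, 8, 9] are a natural tool for the unconditional requirement. They turn a coin of unknown bias into a coin whose bias is a given function of it. For analytic functions, the number of tosses can have exponential tails [8]. However, these results do not identify the best convergence rate of a switching rule. They also assume that tosses are available on demand, whereas a switching rule observes $\pi_{GO}$ only when it selects it.

Motivated by this gap, we compute the best rate exactly, for a fixed initial state and a certified success probability strictly above $Pr_{des}$. We prove matching lower and upper bounds for unrestricted rules when $Pr_{des}>1/2$, and for rules with a cap on their realized number of successes at every threshold. When both results apply, the two exponents differ. Hence, a rule whose satisfaction probability converges fastest must over-satisfy the constraint by a linear amount on some runs. On a simple MDP, our lower bounds apply to every learning algorithm.

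We use several existing ideas. Obstacle problems govern weighted polynomial approximation [10], and complex analysis gives lower bounds in estimation [11]. We also use Hörmander's $L^2$ estimate [12], the hodograph method for free boundaries [13], Loynes' representation of a queue [14], and bias removal by rare corrections [15, 16]. Our contribution is the explicit solution of the two extremal problems that arise here, together with rules that attain both solutions using only the outcomes they collect themselves.

## 2 Preliminaries: Stopped Samples

We write $\mathrm{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. The size of a sample of Bernoulli trials can be measured in two ways, which lead to two parallel sets of notation. We omit the subscript $\pm$ in statements that cover both cases.

| | Case $+$ | Case $-$ |
|---|---|---|
| Size of a sample | number of trials | number of successes |
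| Domain $\mathcal O$ | $\mathbb C$ | $\{z:\lvert 1-z\rvert<1\}$ |
| $Q(z)$ | $\log(\lvert z\rvert+\lvert 1-z\rvert)$ | $\log\dfrac{\lvert z\rvert}{1-\lvert 1-z\rvert}$ |
| $m(z)$ | $\dfrac{\lvert z\rvert}{\lvert z\rvert+\lvert 1-z\rvert}$ | $1-\lvert 1-z\rvert$ |
| $\Pi(\zeta)$ | $\cos^2(\zeta/2)$ | $1/\cosh^2(\zeta/2)$ |
| $\Lambda(y)=Q(\Pi(x+iy))$ | $\log\cosh y$ | $-\log\cos y$, $\lvert y\rvert<\pi/2$ |
| $A=(\Lambda')^{-1}$ | $\operatorname{artanh}$ | $\arctan$ |

Note that $Q\ge0$ on $\mathcal O$ and $Q=0$ on $(0,1]$.

Suppose that i.i.d. Bernoulli$(p)$ trials are observed until a stopping time. Let $c$ be a statistic of the observed word. The stopping time and $c$ may both depend on an independent random seed. A word with $i$ successes and $j$ failures has weight $p^i(1-p)^j$ in $\mathbb E_p c$. Replacing $p$ by $z\in\mathcal O$ defines $\mathbb E_zc$.

**Lemma 1.** *If the sample has size at most $r$ whenever $c\ne0$, then*
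$$|\mathbb E_zc|\le e^{rQ(z)}\,\mathbb E_{m(z)}|c|.$$

*Proof.* For a word of size $s$, we have $|z|^i|1-z|^j=e^{sQ(z)}m(z)^i(1-m(z))^j$. Sum over words and average over the seed. ∎

## 3 Problem Statement

We consider the setting of [3] and assume that every episode starts from the same product MDP state. Let $\alpha=Pr_{des}$, and let $p$ be the unknown probability that $\pi_{GO}$ satisfies the constraint. The agent knows a bound $p\ge\ell$, such as the closed-form or recursive bound of [3]. We assume $0<\alpha<\ell<1$.

**Definition 1 (Switching Rule).** A switching rule selects $\pi_{GO}$ or RL before each episode. It may use a random seed and the outcomes (success or failure) of the earlier $\pi_{GO}$ episodes. Let $f_n(p)$ be the probability that it selects $\pi_{GO}$ in episode $n$. Its *overshoot* is
$$\Delta_n(p)=pf_n(p)-\alpha,\qquad \Delta_n^*=\max_{\ell\le p\le1}|\Delta_n(p)|.$$
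The rule is *safe* if $\Delta_n(p)\ge0$ for all $n$ and all $p\in[\ell,1]$.

A safe rule satisfies the constraint with probability at least $\alpha$ in every episode, whichever RL algorithm is used. This probability averages over the learning history. The assumption $\ell>\alpha$ is necessary: if $\ell=\alpha$, safety forces $f_n(\alpha)=1$, so the rule selects $\pi_{GO}$ after every history.

**Definition 2 (Capped Rule).** Let $N_n$ be the number of successful $\pi_{GO}$ episodes among the first $n$. A rule is *capped* if $N_n\le r_n$ almost surely for a deterministic sequence $r_n=\alpha n+o(n)$.

**Problem 1.** Find the fastest decay of $\Delta_n^*$ among safe rules, and among safe capped rules.

**Example 1.** Consider an MDP with two actions at its initial state $s_0$. The action *Go* leads to a state labeled *Goal* with probability $p\in[\ell,1)$, and otherwise to one of $\lceil1/\ell\rceil$ equally likely failure states. The action *Collect* leads to a state with reward 1. All other rewards are zero, and the next step always returns to $s_0$. The constraint is $[H^0\mathit{Goal}]^{[0,2]}$, i.e., "visit *Goal* during the two-step episode."

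With $\epsilon=1-\ell$, the prior knowledge assumed in [3] is the same for all such $p$. Every algorithm that meets the per-episode constraint on this family is therefore a safe switching rule, with $p=1$ covered by continuity. Its expected reward in episode $n$ is $1-f_n(p)$, while the constrained optimum is $1-\alpha/p$. Thus its regret in that episode is exactly $\Delta_n(p)/p$.

## 4 Optimal Switching

We first define the two exponents. We then show that they cannot be exceeded, and finally construct rules that attain them. **In case $+$, we always assume $\alpha>1/2$.**

### 4.1 The Exponents

**Definition 3 (Switching Exponents).** Let $0<b<a$ be the smallest positive solutions of $\Pi(b)=\ell$ and $\Pi(a)=\alpha$. For $0<\tau<\nu$, with $\tau<1$ in case $+$, set
$$F(\eta)=\frac2\pi\int_0^\tau\frac{sA(s)}{s^2+\eta^2}\sqrt{\frac{(\tau^2+\eta^2)(\nu^2+\eta^2)}{(\tau^2-s^2)(\nu^2-s^2)}}\,ds .$$
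Choose $(\tau,\nu)$ such that $F(0)=a$ and $F(\infty)=b$, and define
$$\mathcal E(\alpha,\ell)=\int_0^\infty\big(F(\eta)-b\big)\,d\eta. \tag{1}$$

We will show that the answers to Problem 1 are $e^{-(\mathcal E_++o(1))n}$ and $e^{-(\alpha\mathcal E_-+o(1))n}$, respectively. Both directions rely on the following lemma.

**Lemma 2.** *The pair $(\tau,\nu)$ exists and is unique, and $\mathcal E$ is positive and continuous in $(\alpha,\ell)$. Moreover, there are a domain $D\supset(\alpha,1]$ with compact closure in $\mathcal O$ and a continuous subharmonic function $U$ on $\mathcal O$ such that:*

1. *$U=Q$ outside $D$, and $U<Q$ in $D$.*
2. *$U=-\mathcal E$ on $[\ell,1]$, and $U$ is harmonic on the connected set $D\setminus[\ell,1]$.*
3. *$m>\alpha$ on $\overline D\setminus\{\alpha\}$.*
4. *$\partial D$ contains $\alpha$ and a real point $z^*>1$. Near $\alpha$ it is an analytic curve orthogonal to the real axis, and $U(\alpha+x)=o(x)$ as $x\downarrow0$.*

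*Proof.* The construction is given in the appendix. ∎

### 4.2 Lower Bounds

**Theorem 1.** *Consider any safe switching rule.*

*(i) If $\alpha>1/2$, then $\liminf_n\frac1n\log\Delta_n^*\ge-\mathcal E_+(\alpha,\ell)$.*

*(ii) For any $\alpha$, if $N_n\le r_n$ almost surely, then $\liminf_n\frac1{r_n}\log\Delta^*_n\ge-\mathcal E_-(\alpha,\ell)$. In particular, a capped rule satisfies $\liminf_n\frac1n\log\Delta^*_n\ge-\alpha\mathcal E_-(\alpha,\ell)$.*

*Proof.* For (i), use case $+$ with $r_n=n$. For (ii), use case $-$, noting that safety implies $r_n\ge\alpha n$.

The outcomes of $\pi_{GO}$ through episode $n$ form a stopped sample of size at most $r_n$. The polynomial $\Delta_n$ is the expectation of the statistic
$$\mathbf 1\{\text{episode }n\text{ runs }\pi_{GO}\text{ and succeeds}\}-\alpha .$$
Hence Lemma 1 gives $|\Delta_n|\le e^{r_nQ}$ on $\mathcal O$.

Fix $0<\alpha'<\alpha''<\alpha$, with $\alpha'>1/2$ in case $+$. Take $D$ and $U$ from Lemma 2 for the pair $(\alpha',\ell)$. Suppose that $\Delta_n^*\le e^{-r_n\mathcal E(\alpha',\ell)}$. Then $\log|\Delta_n|-r_nU$ is subharmonic on $D\setminus[\ell,1]$ and nonpositive on its boundary. By the maximum principle,
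$$|\Delta_n(\alpha'')|\le e^{r_nU(\alpha'')}.$$
Since $U(\alpha'')<Q(\alpha'')=0$, the right side tends to zero. On the other hand, $f_n\le1$ gives $\Delta_n(\alpha'')\le\alpha''-\alpha<0$. The supposition therefore fails for all large $n$. Letting $\alpha'\uparrow\alpha$ completes the proof. ∎

By Example 1, these are also lower bounds on the worst-case regret in episode $n$ of any algorithm meeting the per-episode constraint, subject to the cap in part (ii).

### 4.3 Small Corrections

Our rules start from an approximation of $\alpha/p$ and add an exponentially small correction. Fix $\alpha<\alpha_1<\alpha_2<\ell$ and $0<\gamma<\mathcal E(\alpha_2,\ell)$. Take $D$ and $U$ from Lemma 2 for the pair $(\alpha_2,\ell)$. Let $K\subset\mathcal O$ be a compact neighborhood of $\overline D$ on which $m>\alpha_1$. Below, $C$ and $\delta$ are positive constants that do not depend on $n$ or $r$.

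A *full sample of size $r$* consists of the first $r$ trials in case $+$, and of all trials up to the $r$th success in case $-$. Let $L$ be its length. For a function $c$ of its number of failures, and for a function $B$ on $K$, define
$$\|c\|=\sup\frac{|c|}{(L+3)^4},\qquad [B]_r=\sup_K|B|e^{-rQ}.$$

**Lemma 3.** *Let $r\ge1$, and let $B$ be holomorphic near $K$ and real on $[\ell,1]$. There is a real statistic $c$ of the full sample of size $r$ such that*
$$\|c\|\le C[B]_r,\qquad \max_{\ell\le p\le1}|\mathbb E_pc-B(p)|\le C[B]_r\,e^{-\gamma r}.$$
*The constant $C$ does not depend on $B$.*

*Proof.* We use the following result [12, Theorem 4.4.2]. If $\psi$ is subharmonic on a planar domain and $\int|g|^2e^{-\psi}<\infty$, then $\partial v/\partial\bar z=g$ has a solution with
$$\int|v|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\psi},$$
where the integrals are with respect to area.

Fix a smooth cutoff $\chi$ supported in the interior of $K$ and equal to 1 near $\overline D$. Apply the result on $\mathcal O$ with $\psi=2rU$ and $g=B\,\partial\chi/\partial\bar z$. Since $U=Q$ on the support of $g$,
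$$\int|v|^2e^{-2rU}(1+|z|^2)^{-2}\le C[B]_r^2. \tag{2}$$
The function $P=\chi B-v$ is holomorphic on $\mathcal O$. Since $U\le Q$,
$$\int|P|^2e^{-2rQ}(1+|z|^2)^{-2}\le C[B]_r^2. \tag{3}$$

On discs of a small fixed radius centered on $[\ell,1]$, the function $v=B-P$ is holomorphic and $U\le-\gamma$. The mean value inequality and (2) give $|B-P|\le C[B]_re^{-\gamma r}$ on $[\ell,1]$.

It remains to write $P(z)=\mathbb E_zc$ and to bound the value $c_j$ of $c$ at $j$ failures.

**Case $+$:** By (3), the entire function $P$ is a polynomial of degree at most $r$. Thus $P=\sum_jc_j\binom rjz^{r-j}(1-z)^j$. With $w=(1-z)/z$,
$$|P|e^{-rQ}=(1+|w|)^{-r}\Big|\sum_jc_j\binom rjw^j\Big|.$$
The area density $(1+|w|)^{-4}$ in $w$ corresponds to the density $e^{-4Q}\le4(1+|z|^2)^{-2}$ in $z$. We use polar coordinates in $w$ and set $x=|w|/(1+|w|)$.

**Case $-$:** Expanding $P/z^r$ at $z=1$ gives $P=z^r\sum_jc_j\binom{j+r-1}{j}(1-z)^j$. We use polar coordinates centered at 1 and set $x=|1-z|$.

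Let $\omega_j(x)$ be the probability of $j$ failures in the full sample when each trial fails with probability $x$. In both cases, (3) and the orthogonality of monomials on circles give
$$\sum_j|c_j|^2\int_0^1\omega_j(x)^2\,x(1-x)\,dx\le C[B]_r^2 .$$
The Beta integral $\int_0^1\omega_j(x)\,x(1-x)\,dx$ equals
$$\frac{(j+1)(r-j+1)}{(r+1)(r+2)(r+3)}\quad\text{or}\quad\frac{(j+1)r(r+1)}{L(L+1)(L+2)(L+3)},$$
respectively. Both are at least $(L+3)^{-4}$. The Cauchy–Schwarz inequality now gives $|c_j|\le C(L+3)^4[B]_r$. Replacing each $c_j$ by its real part preserves both conclusions. ∎

### 4.4 An Optimal Unrestricted Rule

To attain $\mathcal E_+$, we use a correction that depends on the outcomes of all earlier episodes. Since the correction is exponentially small, it suffices to have these outcomes with polynomially small probability.

**Theorem 2.** *If $\alpha>1/2$, there is a safe rule with $\lim_n\frac1n\log\Delta_n^*=-\mathcal E_+(\alpha,\ell)$.*

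*Proof.* Draw a uniform residue modulo 4 and an independent integer $J\ge0$ with $\Pr(J\ge n)=1/(4n)$ for $n\ge1$. Call episode $n$ *forced* if $n$ has the chosen residue or $n\le J$. Forced episodes run $\pi_{GO}$, and the rule uses only their outcomes. For $n\ge2$,
$$\theta_n:=\Pr(n\text{ is forced})\le\tfrac12,\qquad w_n:=\Pr(n\text{ is not forced},\ J=n-1)=\frac3{16n(n-1)} .$$

Let $r=n-1$ and $s=\lfloor r/4\rfloor$. The first $s$ forced episodes precede episode $n$. Let $S$ be their number of successes, and set
$$h=\min\Big(\frac{\alpha(s+1)}{S+1},\frac\alpha{\alpha_1}\Big)\in[\alpha,\alpha/\alpha_1].$$
If $S'\sim\mathrm{Bin}(s+1,p)$, then $p\Pr(S=i-1)=\frac i{s+1}\Pr(S'=i)$. Therefore,
$$\frac\alpha p-\mathbb E_ph=\frac\alpha p\,\mathbb E_p\Big(1-\frac{S'}{\alpha_1(s+1)}\Big)_+ .$$
Define $B(z)=\alpha/z-\mathbb E_zh+e^{-\gamma r}$. Since $\min_Km>\alpha_1$, Lemma 1 and Hoeffding's inequality give $[B]_r\le Ce^{-\delta n}$. Let $c$ be the statistic from Lemma 3.

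If episode $n$ is not forced, select $\pi_{GO}$ with probability
$$\frac{h-\theta_n}{1-\theta_n}+\mathbf 1\{J=n-1\}\frac c{w_n}. \tag{4}$$
When $J=n-1$, all $r$ earlier outcomes are available, so $c$ can be evaluated. The first term of (4) lies in $[\alpha-\frac12,\alpha/\alpha_1]\subset(0,1)$, and the second tends to zero uniformly. Thus (4) is a probability for large $n$.

The forced set is independent of the outcomes, so uniformly on $[\ell,1]$,
$$f_n(p)=\mathbb E_ph+\mathbb E_pc=\alpha/p+(1+o(1))e^{-\gamma r}.$$
Hence $0\le\Delta_n\le2e^{-\gamma r}$ on $[\ell,1]$ for all large $n$.

The choice made in an unforced episode affects no other episode. We may therefore let $\alpha_1,\alpha_2\downarrow\alpha$ and $\gamma\to\mathcal E_+(\alpha,\ell)$ with $n$, slowly enough that these bounds remain valid. We run $\pi_{GO}$ in the finitely many episodes not covered. The resulting rule is safe, and Theorem 1(i) gives the matching lower bound. ∎

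### 4.5 An Optimal Capped Rule

Under a cap, the amount of available data depends on the data itself. We enforce the cap with a queue, and compensate for missing observations by applying Lemma 3 repeatedly.

**Theorem 3.** *For any $0<\alpha<\ell<1$, there is a safe rule with $N_n\le\alpha n+O(1)$ on every run, for a deterministic constant, and*
$$\lim_n\tfrac1n\log\Delta_n^*=-\alpha\,\mathcal E_-(\alpha,\ell).$$

*Proof.* We use case $-$.

**Step 1: The rule.** Draw $\Theta$ uniformly from $[0,1)$ and set $I_i=\lfloor\alpha i+\Theta\rfloor-\lfloor\alpha(i-1)+\Theta\rfloor$. This binary sequence is stationary, and any $k$ consecutive terms sum to within 1 of $\alpha k$.

Start with an empty queue. In slot $i$, add $I_i$ jobs. Then run $\pi_{GO}$ if the queue is nonempty, and RL otherwise. A success of $\pi_{GO}$ removes one job.

Each episode is one slot, except for a single independent episode $J$ with $\Pr(J=n)=w_n:=1/(n(n+1))$. In episode $J$ the queue pauses. The rule selects $\pi_{GO}$ with a probability $h_J$ defined in Step 4, and ignores the outcome.

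**Step 2: The error of the queue.** Let $X_i$ be the outcome that $\pi_{GO}$ would have in slot $i$, and extend these to an i.i.d. sequence indexed by $\mathbb Z$. Unrolling the queue recursion as in [14], the backlog after the arrival in slot $n$ is
$$W_n=\max_{0\le k<n}\Big(\sum_{i=n-k}^nI_i-\sum_{i=n-k}^{n-1}X_i\Big). \tag{5}$$
Let $H_k$ be the event $\sum_{i=-k}^0I_i>\sum_{i=-k}^{-1}X_i$. Let $d_k(p)$ be the probability that $k$ is the first index for which $H_k$ holds. By stationarity,
$$g_n(p):=\Pr(W_n\ge1)=\sum_{k<n}d_k(p).$$

On $H_k$, the $k$ trials contain at most $\alpha k+2$ successes. Hence $\Pr_p(H_k)\le Ce^{-\delta k}$ for $p\ge\alpha_1$, and Lemma 1 gives
$$|d_k(z)|\le Ce^{k(\alpha Q(z)-\delta)}\qquad\text{when }m(z)\ge\alpha_1. \tag{6}$$

For $p\ge\alpha_1$, the mean backlog is at most $\sum_k(k+1)\Pr_p(H_k)<\infty$. Counting arrivals and departures gives $p\sum_{i\le n}g_i(p)=\alpha n+O(1)$. Therefore $\sum_kd_k(p)=\alpha/p$. By (6) and analytic continuation, this identity holds on the set $\{m>\alpha_1,\ \alpha Q<\delta\}$. That set is convex, since its second condition reads $|z|+e^{\delta/\alpha}|1-z|<e^{\delta/\alpha}$.

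Let $z\in K$. If $\alpha Q(z)\le\delta/2$, bound $\alpha/z-g_n(z)$ by summing (6) over $k\ge n$. Otherwise, bound $\alpha/z$ and $g_n(z)$ separately, summing (6) over $k<n$. In either case,
$$|\alpha/z-g_n(z)|\le Cn\,e^{n(\alpha Q(z)-\delta/2)}.$$
Set $r=\lfloor(\alpha-\kappa)n\rfloor$, where $0<\kappa<\alpha$ and $\kappa\max_KQ<\delta/4$. Then $[\alpha/z-g_n]_r$ and $[\alpha/z-g_{n-1}]_r$ decay exponentially in $n$.

**Step 3: Missing observations.** Consider the successive outcomes of $\pi_{GO}$ in the queue, and let $L$ be the length of their full sample of size $r$. Let $G$ be the event that this sample is completed within $n-1$ slots and that $L\le r/\alpha_1$. This event is determined by $\Theta$ and the full sample.

If the sample is not completed in time, then $W_{n-1}\ge\kappa n-2$. By (5), this has probability at most $\sum_{k\ge\kappa n-3}\Pr_p(H_k)$. The event $L>r/\alpha_1$ is controlled by Hoeffding's inequality. Thus $\Pr_p(G^c)$ decays exponentially in $n$, uniformly for $p\ge\min_Km$. For these $p$ we also have $\mathbb E_p(L+3)^8\le Cn^8$.

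For $\|c\|<\infty$, define the holomorphic function $Mc(z)=\mathbb E_z[c\,\mathbf 1_{G^c}]$. Lemma 1 and the Cauchy–Schwarz inequality give, for some $\delta'>0$,
$$[Mc]_r\le Ce^{-\delta'n}\|c\|. \tag{7}$$

**Step 4: The correction.** Set
$$B_0=M(\alpha L/r)+\frac{e^{-\gamma r}+\Pr(J>n)(\alpha/z-g_n)+\Pr(J<n)(\alpha/z-g_{n-1})}{w_n}.$$
By Steps 2 and 3, $[B_0]_r$ decays exponentially. For $i\ge1$, let $c^{(i)}$ be the statistic that Lemma 3 assigns to $B_{i-1}$, and let $B_i=Mc^{(i)}$. By (7), $[B_i]_r\le\frac12[B_{i-1}]_r$ for large $n$. Hence $c=\sum_ic^{(i)}$ satisfies $\|c\|\le C[B_0]_r$. Moreover, uniformly on $[\ell,1]$,
$$\mathbb E_p[c\mathbf 1_G]-B_0(p)=\sum_{i\ge1}\big(\mathbb E_pc^{(i)}-B_{i-1}(p)\big)=o(e^{-\gamma r}). \tag{8}$$

Define $h_n=(\alpha L/r+c)\mathbf 1_G$. It can be evaluated after $n-1$ slots. On $G$, we have $\alpha L/r\in[\alpha,\alpha/\alpha_1]$ and $|c|\le(n+3)^4\|c\|\to0$. Thus $h_n\in[0,1]$ for large $n$. Since $\mathbb E_pL=r/p$, equation (8) gives
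$$f_n(p)=\Pr(J>n)g_n(p)+\Pr(J<n)g_{n-1}(p)+w_n\mathbb E_ph_n=\alpha/p+(1+o(1))e^{-\gamma r}.$$
Hence $0\le\Delta_n\le2e^{-\gamma r}$ on $[\ell,1]$ for all large $n$.

The choice of $h_n$ affects only episode $n$. As before, let $\alpha_1,\alpha_2\downarrow\alpha$, $\kappa\downarrow0$ and $\gamma\to\mathcal E_-(\alpha,\ell)$ sufficiently slowly. In the $n_0$ initial episodes not covered, run $\pi_{GO}$ regardless of the queue, and ignore the outcomes that the queue did not request. This rule is safe and satisfies $N_n\le\alpha n+n_0+2$. Theorem 1(ii) gives the matching lower bound. ∎

## 5 Comparison of the Rates

When $p=\ell$, a sample of $n$ trials has success frequency below $\alpha$ with probability $e^{-n\,\mathrm{kl}(\alpha,\ell)+o(n)}$. This suggests the Chernoff exponent $\mathrm{kl}(\alpha,\ell)$ as a limit for safe rules. It is indeed a limit for the direct use of Bernoulli factories.

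**Proposition 1.** *Fix a factory that outputs 1 with probability $1-\alpha/p$ for all $p\in[\ell,1]$. Suppose that a rule feeds it the successive outcomes of $\pi_{GO}$, and selects RL only if the factory outputs 1 on the outcomes collected so far. Then*
$$\limsup_n\tfrac1n\log\Delta_n(\ell)\ge-\mathrm{kl}(\alpha,\ell).$$

*Proof.* Let $d_j(p)$ be the probability that the factory stops at toss $j$ with output 1. Then $\Delta_n(\ell)\ge\ell\sum_{j\ge n}d_j(\ell)$. If the claim fails, then $d_j(\ell)\le Ce^{-\beta j}$ for some $\beta>\mathrm{kl}(\alpha,\ell)$.

Choose a compact interval in $(0,1)$, containing $[\alpha,\ell]$ in its interior, on which $\mathrm{kl}(p,\ell)<\beta$. Let $p$ lie in this interval. Words of length $j$ with success frequency within $\kappa$ of $p$ have likelihood ratio $\Pr_p/\Pr_\ell$ at most $e^{j(\mathrm{kl}(p,\ell)+O(\kappa))}$. The other words have total probability at most $2e^{-2\kappa^2j}$. For small $\kappa$, this gives $d_j(p)\le Ce^{-\delta j}$ throughout the interval.

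By Lemma 1, $\sum_jd_j$ is holomorphic near $[\alpha,\ell]$, so it equals $1-\alpha/z$ there. This is negative just to the left of $\alpha$, which contradicts $d_j\ge0$. ∎

**Theorem 4.** *For all $0<\alpha<\ell<1$, we have $\mathrm{kl}(\alpha,\ell)<\alpha\mathcal E_-$. If $\alpha>1/2$, then*
$$\mathrm{kl}(\alpha,\ell)<\alpha\,\mathcal E_-(\alpha,\ell)<\mathcal E_+(\alpha,\ell).$$
*As $\ell\downarrow\alpha$, the ratio $\alpha\mathcal E_-/\mathrm{kl}(\alpha,\ell)$ tends to $\pi^2/4$, and so does $\mathcal E_+/\mathrm{kl}(\alpha,\ell)$ when $\alpha>1/2$.*

*Proof.* We first establish a comparison principle. Take $D$ and $U$ for the pair $(\alpha,\ell)$. Let $w:\overline D\to[-\infty,\infty)$ be continuous, and subharmonic in $D$. Suppose that:

- $w\le Q$ on $\partial D$, and $w(z^*)<Q(z^*)$;
- $w\le-\beta$ on $[\ell,1]$;
- $w(\alpha+x)=o(x)$ as $x\downarrow0$.

Then $\beta<\mathcal E$. Otherwise, $U-w$ would be nonnegative, superharmonic and not identically zero on $D\setminus[\ell,1]$. Hopf's boundary lemma would give $\liminf_{x\downarrow0}(U-w)(\alpha+x)/x>0$, contradicting Lemma 2(4).

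Now let
$$v(z)=\alpha\log\frac{|z|}\alpha+(1-\alpha)\log\frac{|1-z|}{1-\alpha}.$$
Direct substitution gives, on the respective domains,
$$v=\alpha Q_--\mathrm{kl}(\alpha,m_-)=Q_+-\mathrm{kl}(\alpha,m_+). \tag{9}$$
In particular, $v(p)=-\mathrm{kl}(\alpha,p)$ on $(0,1]$. Applying the principle in case $-$ to $w=v/\alpha$ proves the first inequality.

For the second, let $w=\alpha U_-$ on the disc $\{m_-\ge\alpha\}$, and let $w=v$ outside it. By Lemma 2(3), $U_-=Q_-$ near each point of the bounding circle other than $\alpha$. By (9), the two pieces agree there to first order, so $w$ is subharmonic across the circle. The point $\alpha$ is removable by continuity.

Outside the disc, (9) gives $w\le Q_+$, with strict inequality when $m_+>\alpha$. Inside it, Jensen's inequality gives
$$Q_+=\log\big(m_-e^{Q_-}+1-m_-\big)\ge m_-Q_-\ge\alpha Q_-\ge w,$$
and the first inequality is strict at real points greater than 1. Thus $w(z^*)<Q_+(z^*)$ wherever the point $z^*\in\partial D_+$ lies. The principle in case $+$ yields $\alpha\mathcal E_-<\mathcal E_+$.

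The limits are computed at the end of the appendix. ∎

**Corollary 1.** *Let $\alpha>1/2$, and consider any safe rule that attains the exponent $\mathcal E_+$. For each large $n$, with positive probability,*
$$N_n\ge(\mathcal E_+/\mathcal E_--o(1))\,n,\qquad\text{where }\ \mathcal E_+/\mathcal E_->\alpha .$$
*This holds for every $p\in[\ell,1)$.*

*Proof.* The essential supremum of $N_n$ is the same for all $p\in(0,1)$. Take it as $r_n$ in Theorem 1(ii), and use Theorem 4. ∎

## 6 Conclusion

We determined how far the convergence of adaptive policy-switching can be improved, for a fixed initial state and a strictly feasible certified bound. Under the unconditional per-episode constraint, the best worst-case overshoot is $e^{-(\mathcal E_++o(1))n}$ when $\alpha>1/2$. For capped rules, it is $e^{-(\alpha\mathcal E_-+o(1))n}$ at every threshold. Our constructions are asymptotic, and we make no claim about their computational cost or the length of their initial phase. We have not determined the unrestricted exponent for $\alpha\le1/2$.

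## Appendix

**Proof of Lemma 2.** We work in the coordinate $\zeta=x+iy$ with $z=\Pi(\zeta)$. In this coordinate, $Q$ becomes $\Lambda(y)$ and $[\ell,1]$ becomes $[-b,b]$.

**Step 1: Parameters.** Put $k=\tau/\nu$ and
$$d\mu_k=\frac2\pi\frac{d\sigma}{\sqrt{(1-\sigma^2)(1-k^2\sigma^2)}},\qquad 0<\sigma<1.$$
The conditions $F(0)=a$ and $F(\infty)=b$ become
$$a=\int\frac{A(\tau\sigma)}\sigma\,d\mu_k,\qquad b=k\int\sigma A(\tau\sigma)\,d\mu_k. \tag{10}$$
Regard the right sides as functions $a(\tau,k)$ and $b(\tau,k)$. Both increase in each variable.

Differentiating in $\tau$ shows that $a(\tau,0)$ equals $\arcsin\tau$ in case $+$ and $\operatorname{arsinh}\tau$ in case $-$. In case $+$, the assumption $\alpha>1/2$ means $a<\pi/2$. Hence, in both cases, each $k\in(0,1)$ determines a unique $\tau$ that solves the first equation.

Differentiating (10) gives $\partial_ka=k\,\partial_kb>0$ and $0<\partial_\tau b<k\,\partial_\tau a$. The Jacobian
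$$\partial_\tau a\,\partial_kb-\partial_ka\,\partial_\tau b=\partial_kb\,(\partial_\tau a-k\,\partial_\tau b)$$
is therefore positive. Thus $b$ strictly increases with $k$ when $a$ is held fixed.

As $k\to0$, we have $b\le ka\to0$. As $k\to1$, we have $\mu_k((\frac12,1))\to\infty$, which forces $\tau\to0$. Since $1-k\sigma^2\le\sqrt{1-k^2\sigma^2}$, dominated convergence then gives
$$a-b=\int\frac{A(\tau\sigma)}\sigma(1-k\sigma^2)\,d\mu_k\sim\frac{2\tau}\pi\to0. \tag{11}$$
So every $b\in(0,a)$ is attained exactly once. The solution is smooth in $(a,b)$ by the inverse function theorem. Since $F(\eta)-b=O((1+\eta)^{-2})$ locally uniformly in the parameters, $\mathcal E$ is continuous.

**Step 2: A conformal map.** On the upper half-plane, let $R(t)=\sqrt{(\tau^2-t^2)(\nu^2-t^2)}$ with $R(0)>0$. Then $R>0$ on $(-\tau,\tau)$ and on the imaginary axis, $R=-i|R|$ on $(\tau,\nu)$, and $R<0$ on $(\nu,\infty)$. Define
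$$\Gamma(t)=\frac1\pi\int_{-\tau}^\tau\frac{R(s)A'(s)}{s-t}\,ds,\qquad Z(t)=iA(\tau)+\int_\tau^t\frac{\Gamma(\xi)}{R(\xi)}\,d\xi .$$
The density of $\Gamma$ is Hölder continuous and vanishes at $\pm\tau$. Hence $\Gamma$ is continuous up to the real axis. Since $Z'=O(|t|^{-3})$, the function $Z$ is continuous on the closed half-plane, including $\infty$.

We have $\operatorname{Im}\Gamma=RA'$ on $(-\tau,\tau)$, $\Gamma<0$ on $(\tau,\infty)$, and $\Gamma(i\eta)\in i(0,\infty)$ for $\eta>0$. Consequently:

- On $[-\tau,\tau]$, $\operatorname{Im}Z=A$.
- On $[\tau,\nu]$, $\operatorname{Re}Z=0$ and $\operatorname{Im}Z$ strictly decreases.
- On the imaginary axis, $Z(i\eta)$ is real and strictly decreases. In particular, $Z(\infty)$ is real and $Z(-\bar t)=\overline{Z(t)}$.
- On $(\nu,\infty)$, $Z'>0$. Hence $Z$ is real there, and $Z(\nu)=0$.

The function $Z/R$ lies in the Hardy space $H^{3/2}$ of the half-plane, so it is the Cauchy integral of its boundary imaginary part. That imaginary part equals $A/R$ on $(-\tau,\tau)$ and zero elsewhere. Therefore,
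$$Z(t)=\frac2\pi R(t)\int_0^\tau\frac{sA(s)}{R(s)(s^2-t^2)}\,ds. \tag{12}$$
Thus $Z(i\eta)=F(\eta)$, $Z(0)=a$ and $Z(\infty)=b$. Since $F$ strictly decreases, $\mathcal E>0$.

For $0<t<\tau$, the real part $X(t)=\operatorname{Re}Z(t)$ is given by the principal value in (12). Let $\psi(s)=sA(s)/\sqrt{\nu^2-s^2}$, which is increasing. The standard identity
$$\mathrm{p.v.}\int_0^\tau\frac{ds}{(s^2-t^2)\sqrt{\tau^2-s^2}}=0$$
gives
$$X(t)=\frac2\pi R(t)\int_0^\tau\frac{\psi(s)-\psi(t)}{(s^2-t^2)\sqrt{\tau^2-s^2}}\,ds>0 .$$

Put $y_0=A(\tau)$. We have shown that $Z$ maps the boundary of the first quadrant injectively onto a Jordan curve. The curve consists of the arc $X(t)+iA(t)$ from $a$ to $iy_0$, followed by the segments from $iy_0$ to 0 and from 0 to $a$. By the argument principle, $Z$ maps the quadrant conformally onto
$$\Omega=\{x+iy:\ 0<y<y_0,\ 0<x<X(\Lambda'(y))\},$$
and it is a homeomorphism of the closures. It extends analytically across $(-\tau,\tau)$ with $\operatorname{Im}Z'>0$. So the arc, together with its reflection in the real axis, is analytic away from $\pm iy_0$ and crosses that axis orthogonally at $a$.

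**Step 3: Location of the arc.** In case $+$, set $V(t)=\cos Z(t)+it\sin Z(t)$. For $0\le t\le\tau$ and $Z(t)=x+iy$, we have $t=\tanh y$, which gives $V=\cos x/\cosh y$. The function $V$ is also real on $[\tau,\nu]$ and on the imaginary axis. On $(\nu,\infty)$, $\operatorname{Im}V=t\sin Z>0$.

Since $V=O(1+|t|)$, the Phragmén–Lindelöf principle gives $\operatorname{Im}V>0$ in the quadrant. By Hopf's lemma and the Cauchy–Riemann equations, $V$ strictly increases on $[0,\tau]$ from $V(0)=\cos a>0$. By continuity, $X<\pi/2$. Hence $\cos x/\cosh y>\cos a$ on $\overline\Omega\setminus\{a\}$, and on this set
$$m_+(\Pi(x+iy))=\tfrac12\Big(1+\frac{\cos x}{\cosh y}\Big)>\alpha .$$

In case $-$, set $V(t)=\cosh Z(t)-it\sinh Z(t)$. On $[0,\tau]$ we have $t=\tan y$ and $V=\cosh x/\cos y$. Now $\operatorname{Im}V$ is negative on $(\nu,\infty)$ and zero on the rest of the boundary. The same argument shows that $V$ strictly decreases on $[0,\tau]$. Hence, on $\overline\Omega\setminus\{a\}$,
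$$m_-(\Pi(x+iy))=\frac2{1+\cosh x/\cos y}>\frac2{1+\cosh a}=\alpha .$$

**Step 4: The function $U$.** Define a function, harmonic in $\Omega$ and continuous on $\overline\Omega$, by
$$u(Z(t))=\operatorname{Im}\int_0^t\xi Z'(\xi)\,d\xi .$$
Its gradient is
$$u_x=\operatorname{Im}t,\qquad u_y=\operatorname{Re}t. \tag{13}$$
On the arc, $u=\int_0^t\xi A'(\xi)\,d\xi=\Lambda(y)$ and $\nabla u=(0,\Lambda'(y))$. On $[0,b]$, $u$ is constant by (13). Integrating along the imaginary axis shows that this constant is $\int_0^\infty\eta F'(\eta)\,d\eta=-\mathcal E$.

By (13), $u$ increases along horizontal segments toward the arc. Thus $u<\Lambda(y)$ on $\overline\Omega$ away from the arc. Also, $u$ decreases when we move left to the imaginary axis and then down to 0. Thus $u\ge-\mathcal E$.

Reflect $u$ evenly in both axes, and let $\Omega^*$ be the interior of the union of the four copies of $\overline\Omega$. By (13), the normal derivative vanishes on $(b,a)$ and on $(0,iy_0)$. Hence $u$ is harmonic on $\Omega^*\setminus[-b,b]$.

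In case $+$, extend $u$ by $\Lambda(y)$ to the strip $|x|\le\pi$, and then periodically. In case $-$, extend it by $\Lambda(y)$ to the strip $|y|<\pi/2$. The extension is continuous. It is subharmonic for the following reasons:

- Away from $[-b,b]$ and $\partial\Omega^*$, its Laplacian is 0 or $\Lambda''>0$.
- At points of $[-b,b]$, it has a local minimum, so the sub-mean inequality holds.
- Across the analytic parts of $\partial\Omega^*$, it is $C^1$, so Green's formula produces no boundary term.
- The points $\pm iy_0$ are removable by continuity.

The extension is invariant under the identifications made by $\Pi$. Hence $u=U\circ\Pi$ for a continuous function $U$ on $\mathcal O$. This function is subharmonic, since the critical values of $\Pi$ are removable. Set $D=\Pi(\Omega^*)$ and $z^*=\Pi(iy_0)>1$. Properties 1 and 2 follow from the construction, and property 3 follows from Step 3. Property 4 follows from Step 2 and $\nabla u(a)=0$. ∎

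**Proof of the limits in Theorem 4.** On the segment from 0 to $iy_0$, equation (13) gives $\tau\le u_y\le\nu$. Therefore,
$$\tau A(\tau)\le\mathcal E+\Lambda(A(\tau))\le\nu A(\tau).$$
As $\ell\downarrow\alpha$, Step 1 gives $k\to1$ and $\tau\to0$. Since $A(\tau)\sim\tau$ and $\Lambda(y)\sim y^2/2$, we obtain $\mathcal E\sim\tau^2/2$. By (11), $\mathcal E\sim\pi^2(a-b)^2/8$.

Finally, $\mathrm{kl}(\alpha,\ell)\sim\Pi'(a)^2(a-b)^2/(2\alpha(1-\alpha))$. This equals $(a-b)^2/2$ in case $+$ and $\alpha(a-b)^2/2$ in case $-$. Both ratios therefore tend to $\pi^2/4$. ∎
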